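# The Price of Noisy Embeddings: Tight Round Complexity for Metric-Private Federated Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated graph neural networks (GNNs) learn from edges between clients by exchanging node embeddings. CE-FedGNN protects these embeddings with Gaussian noise of scale $\sigma_0$ under metric differential privacy (metric-DP). Its convergence bound contains a term $\sigma_0^2$ that does not decrease with training. We determine the cost of removing this term.

Suppose embeddings have dimension $d$ and each node is released with probability $p$ per round. We prove that reaching an $\epsilon$-stationary point takes $\Omega(d\sigma_0^2/(p\,\epsilon^{7/2}))$ rounds when $p=1$ or $\sigma_0\gtrsim\epsilon$. The bound holds on every graph and for every first-order protocol with the same per-round Rényi guarantee, whatever the form or length of its messages. It requires a sufficiently large model and $d$ at least logarithmic in the problem size. A moving average of embeddings released at extrapolated models attains the bound, up to an additive $O(\epsilon^{-2}\log(1/\epsilon)/p)$. For encoders with $s$ bounded derivatives, the optimal exponent is $3+1/s$.

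## 1 Introduction

When a transaction links accounts at two banks, both banks see the transaction, but each can compute only the embedding of its own account. Training a GNN on such edges therefore requires information about embeddings to cross between institutions. Because embeddings change with the model, this information has to be sent repeatedly.

Guo et al. [1] propose CE-FedGNN for this setting. Clients track embeddings with moving averages and share them infrequently, reaching $\mathbb E\|\nabla F\|^2\le\epsilon^2$ in $O(\epsilon^{-3})$ rounds. Adding noise of scale $\sigma_0$ gives a metric-DP guarantee governed by $R'/\sigma_0^2$, where $R'$ is the number of releases of a node [1, Thm. 3.6]. It also adds $O(\sigma_0^2)$ to the convergence bound [1, Thm. 3.7]. That bound certifies accuracy $\epsilon$ only for $\sigma_0=O(\epsilon)$, which makes $R'/\sigma_0^2$ of order $\epsilon^{-5}$ at full participation.

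A frozen embedding can be learned to accuracy $\epsilon$ from $d\sigma_0^2/\epsilon^2$ releases. The question is how often training forces a protocol to pay this price. We show that, in the worst case, it must pay $\Theta(\epsilon^{-3/2})$ times.

**The paper makes three contributions.**

- **A lower bound for all private protocols.** We prove that $\Omega(d\sigma_0^2/(p\epsilon^{7/2}))$ rounds are necessary (Theorem 3.5). Clients may use exact local gradients, many local steps, and any release mechanism that meets the per-round guarantee.
- **A matching algorithm.** An extrapolated moving average, adapted from stochastic optimization, removes the noise floor and attains this bound (Theorem 3.7). Both theorems extend to every order of encoder smoothness.
- **The optimal privacy–utility tradeoff.** At full participation, the optimal value of $R'/\sigma_0^2$ is $\Theta(d\epsilon^{-7/2})$. The budget of $O(\epsilon^{-3})$ rounds in [1] can be kept exactly when $d\sigma_0^2=O(\sqrt\epsilon)$.

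## 2 Related Work

**Federated Graph Neural Networks.** Communication can be reduced by exchanging neighborhood information once [4] or by reusing historical embeddings [5]. CE-FedGNN [1] combines reuse with moving averages and lets each client differentiate through its own endpoint of a shared edge. We adopt its edge objective and its public cohorts. We know of no earlier lower bound on the number of noisy embedding releases needed for training.

**Privacy of Released Embeddings.** Metric-DP [2] scales indistinguishability with distance, and Rényi accounting [3] composes it across rounds. Cacace-Soret et al. [6] derive exact sensitivities for linear embedding releases in vertical federated learning. These works give the cost of a specified sequence of releases, whereas we ask how long the sequence must be. Our use of a Rényi bound to limit guessing probabilities is standard in work on reconstruction [3, 7].

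**Compositional Optimization.** Moving-average methods use $O(\epsilon^{-4})$ samples of each inner function [9, 10]. MSVR [11] obtains $O(\epsilon^{-3})$ by using Jacobian samples or evaluating one sample at two models. Gaussian releases provide neither: reusing the noise would reveal a difference of embeddings exactly.

Tracking an inner function at extrapolated points is due to Wang, Fang and Liu [8]. Cutkosky and Mehta [12] combine extrapolation with normalized steps to obtain $\epsilon^{-7/2}$ for noisy gradients under a Lipschitz Hessian, and He [13] extends this to higher smoothness. Our upper bound adapts these ideas to embeddings and sampled cohorts. The lower bound is the main new result.

**Oracle Lower Bounds.** We use chains with random hidden directions [14, 15] and a smooth progress indicator inspired by Arjevani et al. [16]. Rescaling the construction of [16] also gives the exponent $7/2$ under a Lipschitz Hessian. Its hardness, however, comes from adversarial noise in a high-dimensional gradient. Here every oracle answer is exact, and the obstacle is the privacy of a low-dimensional embedding. Lower bounds caused by noisy inner values are known for convex compositional problems [17, 18].

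## 3 Method

### 3.1 Problem Statement

There are $N$ clients hosting $n$ boundary nodes, and a nonempty set $\mathcal E$ of edges whose endpoints have different hosts. The model $\mathbf W=(w,\theta)\in\mathbb R^P$ consists of head parameters $w$ and encoder parameters $\theta$. Node $v$ has an embedding $h_v(\theta)\in\mathbb R^d$, computed by its host. As in [1], an edge is scored from the mean of its endpoint embeddings:

$$F(\mathbf W)=\frac1{|\mathcal E|}\sum_{e=\{u,v\}\in\mathcal E}\ell_e\Big(w,\frac{h_u(\theta)+h_v(\theta)}2\Big).$$

We call $h_v$ an *encoder* and $\ell_e$, which includes the label and the loss, a *head*.

**Assumption 3.1.** For a fixed integer $s\ge2$:

1. $\|h_v(0)\|\le1$, and $h_v$ and its derivatives up to order $s-1$ are 1-Lipschitz.
2. $\ell_e$ and $\nabla\ell_e$ are 1-Lipschitz.
3. $F(0)-\inf F\le1$.

The case $s=2$ corresponds to the smoothness assumed in [1]. Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $s$.

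**Protocols.** A protocol runs for $R$ rounds. Round $r$ has three parts.

1. A public cohort $\mathcal S_r$ is drawn independently of everything else. It contains each node with probability $p$.
2. Each client adaptively queries exact values and first derivatives of its own encoders and of the heads. The clients make at most $T$ queries in the round, at points of their choice.
3. Each client broadcasts an arbitrary message.

A client acts on the public history, its oracle answers in the current round, and fresh private randomness. The history consists of a public random seed, the cohorts, and the earlier messages. Local iterates and moving averages can be recomputed from it, and $T$ will enter only through a logarithm.

The output $\widehat{\mathbf W}$ is a function of the final history. Head parameters in queries and in the output have norm at most $C_W$, where $C_W\ge1$ is arbitrary. We write $R'=pR$ for the expected number of cohorts containing a given node.

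Let $D_2(Q\|Q')=\log\mathbb E_{Q'}[(dQ/dQ')^2]$ be the Rényi divergence of order two.

**Definition 3.2.** A protocol is *$\sigma_0$-private* if there are numbers $\zeta_r\ge0$ with $\sum_r\zeta_r\le d$ such that the following holds. Take two instances satisfying Assumption 3.1 that differ only in one encoder, with $\sup_\theta\|h_v(\theta)-h_v'(\theta)\|\le\rho$. For every history and cohort, the two laws of the round-$r$ message of $v$'s host satisfy

$$D_2\le \mathbf 1\{v\in\mathcal S_r\}\,\frac{\rho^2}{\sigma_0^2}+\zeta_r .$$

**Remark.** The first term is the per-round Gaussian bound behind [1, Thm. 3.6]. The second is an allowance for noisy model and gradient messages. Some limit on those messages is necessary, since they could otherwise carry embeddings in the clear. Our lower bound applies to CE-FedGNN, and to any variant of it, whenever its complete messages meet this guarantee.

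### 3.2 A Lower Bound for All Private Protocols

The hard objective descends through $K\asymp\epsilon^{-1-1/s}$ stages. Each stage starts on a small plateau, and the direction off the plateau appears in the gradient only when both endpoint embeddings are known to accuracy $O(\epsilon)$. Completing the stage moves $\theta$ by about $\epsilon^{1/s}$. This is far enough for a smooth encoder to replace an $O(\epsilon)$-sized part of its output, its *key*, with an independent one.

**Scales.** Put $\delta=e^{-40}/8$. Let $C_\Gamma\ge1$ and a small $\kappa>0$ be the constants fixed in Appendix A.1. Define

$$\tau=\frac{16C_\Gamma\,\epsilon}{\delta\kappa^3},\qquad \lambda=\tau^{1/s},\qquad a=\sqrt{\tau/\lambda},\qquad K=\Big\lfloor\frac1{\tau\lambda}\Big\rfloor,\qquad q=\Big\lceil\frac{42C_W^2d}{\tau^2}\Big\rceil .$$

For small $\epsilon$ we have $\epsilon\le\tau\le\lambda\le1$, $a\le\tau^{1/4}\le1/4$ and $K\le\epsilon^{-2}$.

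**Random ingredients.** Let $d$ be even. Draw the following independently:

- *directions* $b_1,\dots,b_K$, uniform on the unit sphere of $\mathbb R^q$;
- *sites* $y_0,\dots,y_K$, uniform in the unit ball of $\mathbb R^{d/2}$;
- *keys* $\xi_{v,k}$ for each node $v$ and $0\le k<K$, uniform in the same ball.

The sites are *separated* if their pairwise distances exceed $8\delta$.

**The chain.** Fix a smooth nonincreasing function $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Write $\chi_\delta(y)=\chi(\|y\|/\delta)$. Define $\psi$ and $\beta$ by $\psi(0)=0$, $\beta(-\infty)=0$ and

$$\psi'(t)=\min\{(|t|-a)_+,\,1,\,(3-t)_+\},\qquad \beta'(t)=\min\{a,\,(3a-|t|)_+\}.$$

Then $\psi\le3$, $\psi=0$ on $[-a,a]$, and $0\le\beta\le5a^2$. For $x\in\mathbb R^K$ and $0\le k\le K$, let

$$U_k=\sum_{j=1}^k\chi(x_j)^2,\qquad \Theta_k=\chi(2U_k),\qquad\Theta_{K+1}=0,\qquad \Gamma(x)=\sum_{k=0}^K(\Theta_k-\Theta_{k+1})\,y_k .$$

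The map $\Gamma$ points to the site of the current stage. Set

$$\Phi_0(x,y)=\frac{\sqrt{1+\|y-\Gamma(x)\|^2}}{2C_\Gamma}-\sum_{k=1}^K\psi(x_k),\qquad g_k(x,y)=\chi_\delta(y-y_k)\,\beta(x_{k+1}).$$

**The instance.** Let $w=(w_1,\dots,w_K)\in(\mathbb R^q)^K$ and $\theta\in\mathbb R^{d/2}$. Split the head's input into halves, $z=(z',z'')$. With $x_k=\langle b_k,w_k\rangle/\sqrt{\tau\lambda}$ and $y=2z'/\lambda$, define

$$h_v(\theta)=\Big(\frac\theta2,\ \kappa\tau\sum_{k=0}^{K-1}\chi_{2\delta}\big(\theta/\lambda-y_k\big)\,\xi_{v,k}\Big),\tag{1}$$

$$\ell_{\{u,v\}}(w,z)=\kappa^3\tau\lambda\Big[\Phi_0(x,y)-\sum_{k=0}^{K-1}g_k(x,y)\,\chi_\delta\Big(\frac{2z''}{\kappa\tau}-\xi_{u,k}-\xi_{v,k}\Big)\Big].\tag{2}$$

We call the $k$-th summand in (2) *gate $k$*.

**Lemma 3.3.** Suppose $\epsilon\le c$ and the sites are separated. Then (1)–(2) satisfies Assumption 3.1, and $\|\nabla F(\mathbf W)\|\ge2\epsilon$ whenever $x_K\le2$. Moreover, $F$ has a stationary point of norm at most 4.

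**Remark.** The last statement shows that a solution exists within a bounded parameter set, as assumed in [1]. The next lemma shows that a private protocol cannot find it quickly.

**Lemma 3.4.** Suppose that $\epsilon\le c$, that either $p=1$ or $\sigma_0\ge C\epsilon$, and that

$$d\ge\log\frac{nRT}\epsilon,\qquad R\le\frac{c\,d\sigma_0^2}{p\,\epsilon^{3+1/s}}.\tag{3}$$

Run any $\sigma_0$-private protocol on the random instance. With probability at least $1/2$, the sites are separated and the output has $|x_K|<a$.

Together, the two lemmas give the main result.

**Theorem 3.5.** Fix any cross-client graph and an even $d$. Let the encoder have at least $d/2$ parameters and the head at least $CC_W^2d\epsilon^{-3-1/s}$ parameters. Under the hypotheses of Lemma 3.4, every $\sigma_0$-private protocol has an instance satisfying Assumption 3.1 on which

$$\Pr\big[\|\nabla F(\widehat{\mathbf W})\|\ge2\epsilon\big]\ge\tfrac12,\qquad\text{and hence}\qquad\mathbb E\|\nabla F(\widehat{\mathbf W})\|^2\ge2\epsilon^2 .$$

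**Remark.** The bound does not weaken as nodes or clients are added, as long as (3) holds. Different nodes cannot work on different stages in parallel, because each site stays hidden until the preceding gate opens. The case $p=1$ also bounds the rounds of protocols that choose their own cohorts, since a client may decline to release a node.

### 3.3 A Matching Algorithm via Extrapolated Releases

An ordinary moving average lags behind a drifting embedding. Releasing the embedding at a model further along the last step cancels this lag to first order.

The procedure $\mathrm{Probe}(\theta,M)$ takes $M$ rounds. In each, every node in the cohort releases $h_v(\theta)+\mathcal N(0,\sigma_0^2I)$. The result $\mathrm{Probe}_v(\theta,M)$ is the mean of $v$'s releases, or zero if there were none.

Let $L_0,\dots,L_{s-1}$ be the Lagrange basis polynomials for the points $0,\dots,s-1$. Set

$$\eta=c\epsilon,\qquad\gamma=\eta^{1-1/s},\qquad B=2\lceil\eta^{-2}\rceil,\qquad M=\Big\lceil\frac{d\sigma_0^2\gamma/\eta^2+4\log(1/\eta)}p\Big\rceil,$$

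and $\alpha_i=L_i(\gamma)-(1-\gamma)L_i(0)$. The embedding estimator is

$$H_t(v)=(1-\gamma)H_{t-1}(v)+\sum_{i=0}^{s-1}\alpha_i\,\mathrm{Probe}_v\Big(\theta_{t-1}+\frac i\gamma(\theta_t-\theta_{t-1}),\,M\Big).\tag{4}$$

For $s=2$ we have $\alpha_0=0$ and $\alpha_1=\gamma$, so (4) is a moving average with a shifted evaluation point.

**Algorithm 1.** Start at $\mathbf W_0=0$ with $H_0(v)=\mathrm{Probe}_v(0,\lceil M/\gamma\rceil)$. For $t=0,\dots,B-1$:

1. If $t\ge1$, compute $H_t$ by (4).
2. For each edge $e=\{u,v\}$ and each of its endpoints $u$, the host of $u$ sets $z=(h_u(\theta_t)+H_t(v))/2$ and computes the half-gradient
$$\tfrac12\big(\nabla_w\ell_e(w_t,z),\ \nabla h_u(\theta_t)^{\top}\nabla_z\ell_e(w_t,z)\big).$$
3. In one further round, each client broadcasts the sum of its half-gradients divided by $|\mathcal E|$, plus noise $\mathcal N(0,\frac{\eta^2}{NP}I)$. Let $G_t$ be the sum of these messages.
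4. Set $\mathbf W_{t+1}=\mathbf W_t-\eta G_t/\|G_t\|$.

Output a uniformly random iterate among the $B/2$ with smallest $\|G_t\|$.

**Lemma 3.6.** Under Assumption 3.1, $\mathbb E\|H_t(v)-h_v(\theta_t)\|^2=O(\eta^2)$ for every $t$ and $v$.

**Theorem 3.7.** Under Assumption 3.1 and for $\epsilon\le1/2$, Algorithm 1 achieves $\mathbb E\|\nabla F(\widehat{\mathbf W})\|^2\le\epsilon^2$ with

$$R=O\Big(\frac{d\sigma_0^2}{p\,\epsilon^{3+1/s}}+\frac{\log(1/\epsilon)}{p\,\epsilon^2}\Big),\qquad T=O(n+|\mathcal E|),\qquad C_W=O(1/\epsilon).$$

If the maximum degree $\Delta$ satisfies $|\mathcal E|\ge C\Delta\sqrt{NP}\,\epsilon^{-2}$, then the algorithm is $\sigma_0$-private with $\sum_r\zeta_r\le1$.

**Remark.** The first term of $R$ dominates when $d\sigma_0^2\ge\epsilon^{1+1/s}\log(1/\epsilon)$, and it then matches Theorem 3.5 in $d$, $\sigma_0$, $p$ and $\epsilon$. The hypotheses of the two theorems are compatible. For example, take constant $\sigma_0$, two clients joined by a matching of size $\mathrm{poly}(d/\epsilon)$, and $d\ge C\log(1/(p\epsilon))$.

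## 4 Comparison with CE-FedGNN

We take $s=2$ and assume the size conditions of both theorems. The table lists orders of magnitude at $p=1$, with factors of $d$ omitted.

| Method | Noise | Rounds | $R'/\sigma_0^2$ |
|---|---|---|---|
| CE-FedGNN bound [1] | $\sigma_0\asymp\epsilon$ | $\epsilon^{-3}$ | $\epsilon^{-5}$ |
| Averaging fresh releases at every step | $\sigma_0\ge\epsilon$ | $\sigma_0^2\epsilon^{-4}$ | $\epsilon^{-4}$ |
| Algorithm 1 | $\sigma_0^2\ge\epsilon^{3/2}\log(1/\epsilon)$ | $\sigma_0^2\epsilon^{-7/2}$ | $\epsilon^{-7/2}$ |
| **Lower bound** | any | $\sigma_0^2\epsilon^{-7/2}$ | $\epsilon^{-7/2}$ |

**Communication efficiency.** At $p=1$, a budget of $O(\epsilon^{-3})$ rounds suffices if and only if $d\sigma_0^2=O(\sqrt\epsilon)$. The tolerable noise is therefore of order $\epsilon^{1/4}/\sqrt d$, where the bound in [1] requires $O(\epsilon)$.

**Privacy–utility tradeoff.** Solving (3) for $\epsilon$ gives, in the worst case and for every $p$,

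$$\mathbb E\|\nabla F(\widehat{\mathbf W})\|^2\ \ge\ c\,\min\Big\{1,\ \sigma_0^2,\ \Big(\frac{d\sigma_0^2}{R'}\Big)^{4/7}\Big\}.$$

For $\sigma_0\le1$, the floor $\sigma_0^2$ in [1] is thus unavoidable until each node has been released about $d\sigma_0^{-3/2}$ times. Algorithm 1 attains the last term whenever the first term of its round bound dominates.

## 5 Conclusion

The noise floor in metric-private federated GNN training can be removed, at a worst-case cost of $\Theta(d\sigma_0^2\epsilon^{-7/2})$ releases per node in the regime above. This is the cost of one accurate estimate, $d\sigma_0^2\epsilon^{-2}$, multiplied by the $\epsilon^{-3/2}$ times that training can make the estimate obsolete. Smoother encoders lower the exponent to $3+1/s$, and no mechanism with the same per-round guarantee lowers it further.

## 6 Impact and Limitations

Faster private training must use structure beyond Lipschitz continuity and smoothness, or a different privacy guarantee. Our result is a worst-case oracle bound with unoptimized constants. The hard encoders and heads are general smooth functions, and a fixed architecture may be easier. Constant embedding dimension and the exact round complexity at very small noise remain open.

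The per-node bound on $R'$ concerns sampled cohorts. For cohorts chosen by the protocol, we bound only the number of rounds. Mechanisms that keep secret randomness across rounds fall outside the model. The upper bound covers coupling through the edge head, and does not address cross-client message passing in earlier layers.

## Appendix A: Lower Bound Analysis

### A.1 Proof of Lemma 3.3

**Smoothness of $\Gamma$.** Let dots denote derivatives along a unit vector $\nu\in\mathbb R^K$. Then

$$\dot\Theta_k=2\chi'(2U_k)\dot U_k,\qquad \ddot\Theta_k=4\chi''(2U_k)\dot U_k^2+2\chi'(2U_k)\ddot U_k .$$

Let $k^*$ be the last index with $U_{k^*}<1$. Both expressions vanish for $k>k^*$.

On $0\le k\le k^*$, the sequences $U_k$, $\dot U_k$ and $\ddot U_k$ start at zero. Their total variations are at most $1$, $2\|\chi'\|_\infty$ and $\|(\chi^2)''\|_\infty$, respectively. The middle bound uses $\sum_{j\le k^*}\chi(x_j)|\nu_j|\le\sqrt{U_{k^*}}\le1$.

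The quantities $\dot\Theta_k$ and $\ddot\Theta_k$ are Lipschitz functions of this bounded triple, so they have total variation $O(1)$ over $0\le k\le K+1$. Since $\|y_k\|\le1$, it follows that $\|\dot\Gamma\|,\|\ddot\Gamma\|\le C_\Gamma$ for an absolute constant $C_\Gamma\ge1$. Note also that $\partial\Gamma/\partial x_k=0$ unless $1<x_k<2$.

**Encoders.** The derivatives of $\chi_\delta$ and $\chi_{2\delta}$ of any fixed order are bounded independently of the dimension. The summands in (1) have disjoint supports. For $1\le j\le s$, the $j$-th derivative of the second half of $h_v$ therefore has norm $O(\kappa\tau\lambda^{-j})=O(\kappa)$. Also $\|h_v(0)\|\le\kappa\tau$.

**Heads.** The gradient of $\Phi_0$ has norm $O(\sqrt K)$ and is $O(1)$-Lipschitz. The linear map $(w,z)\mapsto(x,y)$ has norm at most $2/\sqrt{\tau\lambda}$, and $K\tau\lambda\le1$. Hence $\kappa^3\tau\lambda\Phi_0$ and its gradient are $O(\kappa^3)$-Lipschitz in $(w,z)$.

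The quantity $\beta(x_{k+1})/a^2$ is a fixed function of $x_{k+1}/a=\langle b_{k+1},w_{k+1}\rangle/\tau$, and $\tau\lambda a^2=\tau^2$. So each gate contributes $\kappa^3\tau^2$ times a function of $(w,z)/(\kappa\tau)$ whose value, gradient and gradient Lipschitz constant are $O(1)$. Its gradient thus has norm $O(\kappa^2\tau)$ and is $O(\kappa)$-Lipschitz. The gates have disjoint closed supports, so these bounds hold for their sum.

**Initial gap.** We have $F(0)\le\kappa^3\tau\lambda$, and $\ell_e\ge-\kappa^3\tau\lambda(3K+1)$ everywhere. The gap is at most $5\kappa^3$. A sufficiently small $\kappa=\kappa(s)$ now gives Assumption 3.1.

**Large gradients.** At the true mean embedding, $y=\theta/\lambda$. Where $g_k\ne0$ we have $\|y-y_k\|\le2\delta$, and so $2z''/(\kappa\tau)=\xi_{u,k}+\xi_{v,k}$. Thus $F=\kappa^3\tau\lambda\,\Phi$ with $\Phi=\Phi_0-\sum_kg_k$, and

$$\|\nabla F\|^2=\kappa^6\tau^2\big(\|\nabla_x\Phi\|^2/a^2+\|\nabla_y\Phi\|^2\big).$$

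By the choice of $\tau$, it suffices to show that $\|\nabla_x\Phi\|\ge a$ or $\|\nabla_y\Phi\|\ge\delta/(8C_\Gamma)$. For every $k$,

$$\partial_{x_k}\Phi\le\tfrac12\mathbf 1\{1<x_k<2\}-\psi'(x_k)-\chi_\delta(y-y_{k-1})\beta'(x_k).\tag{5}$$

If some $x_k$ lies in $(-\infty,-2a]\cup[2a,2]$, the right side is at most $-a$, and we are done.

Otherwise each coordinate lies in $(-2a,2a)$ or exceeds 2. Let $m+1$ be the first index of the former kind, which exists because $x_K\le2$. Then $U_k=0$ for $k\le m$ and $U_k\ge1$ for $k>m$, so $\Gamma(x)=y_m$. There are two cases.

- If $\|y-y_m\|\le\delta$, then (5) gives $\partial_{x_{m+1}}\Phi\le-\beta'(x_{m+1})=-a$.
- If $\|y-y_m\|>\delta$, then $\|\nabla_y\Phi_0\|\ge\delta/(4C_\Gamma)$. The $g_k$ change this gradient by $O(a^2)$, which is at most $\delta/(8C_\Gamma)$ for small $\epsilon$.

Finally, $\nabla\Phi=0$ at $x=(3,\dots,3)$, $y=y_K$. This point is realized by a model of squared norm at most $9K\tau\lambda+\lambda^2\le10$. ∎

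### A.2 Proof of Lemma 3.4

We repeatedly use two facts. First, (3) gives $nRT/\epsilon\le e^d$. Second, a site or key falls in any given ball of radius $8\delta$ with probability at most $(8\delta)^{d/2}=e^{-20d}$. In particular, the sites fail to be separated with probability at most $K^2e^{-20d}\le e^{-16d}$.

All runs below share the same instance variables, cohorts and random seeds.

**Step 1: truncated instances.** For $0\le m\le K$, obtain $\mathcal I_m$ from (1)–(2) by three changes:

- set $x_k=0$ in $\Phi_0$ for $k>m$;
- delete the encoder summands with $k>m$;
- delete the gates with $k\ge m$.

Then $\mathcal I_K$ is the true instance. The instance $\mathcal I_m$ involves only directions, sites and keys of index at most $m$. The key $\xi_{v,m}$ appears in it only through $h_v$. If the sites are separated, the estimates in A.1 show that $\mathcal I_m$ satisfies Assumption 3.1 for all values of the keys in the unit ball.

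Order the queries by round, then by client, then by time. The *level* of a run starts at 0. A head query $(\{u,v\},w,z)$ made at level $m<K$ is a *hit* if

$$\Big\|\frac{2z''}{\kappa\tau}-\xi_{u,m}-\xi_{v,m}\Big\|\le2\delta.\tag{6}$$

A hit raises the level by one.

Associate the point $y=2z'/\lambda$ with a head query and $y=\theta/\lambda$ with an encoder query. A query made at level $m$ is *typical* if, for all $k>m$, it has $\|y-y_k\|>4\delta$ and, in the case of a head query, $|x_k|<a$. Treat the output as a final query, subject only to the condition on $x$.

Near a typical query, $\psi(x_k)=0$ and $\chi(x_k)=1$ for $k>m$, just as when $x_k=0$. The encoder summands and gates with $k>m$ vanish there. Gate $m$ also vanishes there unless the query is a hit. This proves:

> **(∗)** A typical query receives the true answer from every $\mathcal I_j$ with $j$ at least the level after that query.

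**Step 2: all queries are typical with high probability.** Consider an auxiliary run in which each query is answered by $\mathcal I_j$, where $j$ is the level after the query. By (∗), it poses the same queries as the true run, up to and including the first atypical one.

While its level is below $k$, the auxiliary run does not use $(b_k,y_k)$. For a fixed position in the query order, the probability that the query is made at a level below $k$ and violates the condition for $k$ is therefore at most

$$e^{-20d}+2\exp\Big(-\frac{q\tau^2}{2C_W^2}\Big)\le2e^{-20d}.$$

Here we used the spherical cap bound and the equivalence of $|x_k|\ge a$ with $|\langle b_k,w_k\rangle|\ge\tau$. There are at most $(RT+1)K\le2e^{2d}$ pairs of a position and an index. So all queries of the true run are typical, except with probability $4e^{-18d}$.

**Step 3: the cohorts are spread out.** Let $J=\lfloor d\sigma_0^2/(\kappa\tau)^2\rfloor$. We choose an integer $\Lambda$ such that, except with probability $e^{-3d}$,

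$$\text{no node belongs to more than }J\text{ of any }\Lambda-1\text{ consecutive cohorts.}\tag{7}$$

If $p=1$, take $\Lambda=J+1$, and (7) always holds.

Otherwise $\sigma_0\ge C\epsilon$ gives $J\ge4d$, and we take $\Lambda=\lfloor J/(8p)\rfloor+1$. A given node and window violate (7) with probability at most $\binom{\Lambda-1}{J}p^J\le(e/8)^J\le e^{-4d}$. A union bound over at most $nR\le e^d$ choices gives the claim.

In both cases, $\Lambda\ge d\sigma_0^2/(16p\kappa^2\tau^2)$.

**Step 4: a new key cannot be guessed quickly.** Fix the directions, separated sites, and cohorts satisfying (7). For $0\le m<K$ and a round $r$, define a *hybrid run* that uses $\mathcal I_{m-1}$ before round $r$ and $\mathcal I_m$ from round $r$ onward. For $m=0$, take only $r=1$.

For a node $v$ and a round $r'$ with $r\le r'<r+\Lambda$, let $A(m,r,r',v)$ be the following event. In round $r'$ of this hybrid run, a client other than $v$'s host queries an edge $\{u,v\}$ at a point satisfying (6).

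Condition on all keys except $\xi=\xi_{v,m}$. Let $Q_\xi$ be the joint law of the history before round $r'$ and the round-$r'$ queries of the clients other than $v$'s host. We compare $Q_\xi$ with $Q_0$.

- Rounds before $r$ do not depend on $\xi$.
- In rounds $r,\dots,r'-1$, replacing $\xi$ by 0 changes only $h_v$, and by at most $\kappa\tau$. By (7), node $v$ belongs to at most $J$ of these cohorts.
- Given the history, the other clients' queries in round $r'$ do not depend on $\xi$.

Uniform bounds on conditional Rényi divergences add [3, Prop. 1]. Definition 3.2 therefore gives

$$D_2(Q_\xi\|Q_0)\le J\kappa^2\tau^2/\sigma_0^2+\textstyle\sum_j\zeta_j\le2d .$$

Write $A_\xi$ for the event when the key equals $\xi$. Each query satisfies (6) only for $\xi$ in one ball of radius $2\delta$, so $\mathbb E_\xi Q_0(A_\xi)\le Te^{-20d}$. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E_\xi Q_\xi(A_\xi)\le\mathbb E_\xi\sqrt{e^{2d}Q_0(A_\xi)}\le\sqrt{Te^{-18d}}\le e^{-8d}.$$

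There are at most $KR^2n\le e^{2d}$ tuples $(m,r,r',v)$. Except with probability $e^{-6d}$, none of these events occurs.

**Step 5: counting rounds.** The total probability excluded so far is at most $e^{-16d}+4e^{-18d}+e^{-3d}+e^{-6d}<1/2$. Work outside the excluded events.

Suppose the true run enters level $m$ in round $r$, with $r=1$ for $m=0$, and leaves it in round $r'$. By (∗), the hybrid run for $(m,r)$ poses the same queries up to and including the hit in round $r'$. The client making this hit does not host both endpoints of the edge. If $r'<r+\Lambda$, some event $A(m,r,r',v)$ would therefore occur.

Hence $r'\ge r+\Lambda$, and reaching level $K$ takes more than

$$K\Lambda\ge\frac{d\sigma_0^2}{32\kappa^2p\,\tau^{3+1/s}}$$

rounds. For small $c$, (3) gives $R\le K\Lambda$. The output is then made at a level below $K$, and since it is typical, $|x_K|<a$. ∎

### A.3 Proof of Theorem 3.5

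The instance uses $d/2$ encoder parameters and $Kq=O(C_W^2d\epsilon^{-3-1/s})$ head parameters. Any further parameters are left unused. By Lemma 3.4 and averaging, some realization with separated sites has $\Pr[|x_K|<a]\ge1/2$ at the output. Lemma 3.3 applied to this realization completes the proof. ∎

## Appendix B: Convergence and Privacy Analysis

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### B.1 Proof of Lemma 3.6

Let $Z\sim\mathrm{Bin}(M,p)$ be the number of releases of $v$ in a probe at $\theta$. The probe's error is the sum of two terms.

The first is the averaged Gaussian noise, taken to be zero if $Z=0$. Given the past, it has mean zero and second moment

$$d\sigma_0^2\,\mathbb E\frac{\mathbf 1\{Z>0\}}Z\le\mathbb E\frac{2d\sigma_0^2}{Z+1}\le\frac{2d\sigma_0^2}{pM}\le\frac{2\eta^2}\gamma .$$

The second is $-h_v(\theta)\mathbf 1\{Z=0\}$. Every probed point has norm at most $B\eta+s\eta/\gamma=O(1/\eta)$, so $\|h_v(\theta)\|=O(1/\eta)$. Since $\Pr[Z=0]\le e^{-pM}\le\eta^4$, this term has $L^2$ norm $O(\eta)$.

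Put $E_t=H_t(v)-h_v(\theta_t)$. The same estimates for the longer initial probe give $\|E_0\|_{L^2}=O(\eta)$.

For $t\ge1$, let $f(\omega)=h_v(\theta_{t-1}+\omega(\theta_t-\theta_{t-1})/\gamma)$. Then $f(0)=h_v(\theta_{t-1})$ and $f(\gamma)=h_v(\theta_t)$. The derivative $f^{(s-1)}$ is Lipschitz with constant $(\eta/\gamma)^s=\eta$. The interpolation remainder bound, applied to each unit linear functional of $f$, gives

$$\Big\|\sum_iL_i(\gamma)f(i)-f(\gamma)\Big\|\le\frac\eta{s!}\prod_{i=0}^{s-1}|\gamma-i|\le\eta\gamma .$$

We also have $\sum_i\alpha_if(i)+(1-\gamma)f(0)=\sum_iL_i(\gamma)f(i)$ and $|\alpha_i|=O(\gamma)$. Substituting in (4) yields

$$E_t=(1-\gamma)E_{t-1}+X_t+Y_t .$$

Here $X_t$ collects the remainder and the missed-release terms, so $\|X_t\|_{L^2}=O(\gamma\eta)$. The terms $Y_t$ collect the Gaussian noise and form a martingale difference sequence with $\mathbb E\|Y_t\|^2=O(\gamma\eta^2)$.

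Unroll the recursion, using the triangle inequality for the $X_t$ and orthogonality for the $Y_t$:

$$\|E_t\|_{L^2}\le\|E_0\|_{L^2}+\frac{O(\gamma\eta)}\gamma+\sqrt{\frac{O(\gamma\eta^2)}\gamma}=O(\eta).\qquad∎$$

### B.2 Proof of Theorem 3.7

**Convergence.** With exact remote embeddings, the two half-gradients of an edge sum to its gradient. Replacing $h_v(\theta_t)$ by $H_t(v)$ changes a half-gradient by at most $\|H_t(v)-h_v(\theta_t)\|/4$. The added noise has total second moment $\eta^2$. By Lemma 3.6, the error $e_t=\|G_t-\nabla F(\mathbf W_t)\|$ satisfies $\|e_t\|_{L^2}=O(\eta)$.

Assumption 3.1 makes $\nabla F$ 2-Lipschitz, so

$$F(\mathbf W_{t+1})\le F(\mathbf W_t)-\eta\|G_t\|+\eta e_t+\eta^2 .$$

Summing over $t$ gives

$$\frac1B\sum_t\|G_t\|\le\frac1{\eta B}+\eta+\frac1B\sum_te_t,$$

and the right side has $L^2$ norm $O(\eta)$.

The output index $\hat t$ is uniform on the half of the indices with smallest $\|G_t\|$. Hence $\|G_{\hat t}\|\le\frac2B\sum_t\|G_t\|$ and $\mathbb Ee_{\hat t}^2\le\frac2B\sum_t\mathbb Ee_t^2$. It follows that $\|\nabla F(\widehat{\mathbf W})\|_{L^2}=O(\eta)$, which is at most $\epsilon$ for small $c$.

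**Resources.** The number of rounds is at most $\lceil M/\gamma\rceil+B(sM+1)=O(BM)$. This is the stated bound because $\gamma/\eta^2=\eta^{-1-1/s}$. Each round uses $O(n+|\mathcal E|)$ queries, and the iterates have norm at most $B\eta=O(1/\epsilon)$.

**Privacy.** Two Gaussians with covariance $\sigma^2I$ and means at distance $\rho$ have $D_2=\rho^2/\sigma^2$. Probe points are functions of the public history, so probe rounds satisfy Definition 3.2 with $\zeta_r=0$.

In a gradient round, $\mathbf W_t$ and $H_t$ are public, and each half-gradient has norm at most $1/2$. Replacing $h_v$ therefore moves the mean of its host's message by at most $\Delta/|\mathcal E|$. Summing over the $B$ gradient rounds,

$$\sum_r\zeta_r\le\frac{B\,NP\,\Delta^2}{\eta^2|\mathcal E|^2}=O\Big(\frac{NP\Delta^2}{\epsilon^4|\mathcal E|^2}\Big),$$

which is at most 1 under the stated condition on $|\mathcal E|$. ∎
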